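\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vs}{\mathbf{s}}\newcommand{\vu}{\mathbf{u}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vp}{\mathbf{p}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cY}{\mathcal{Y}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Xg}{\mathcal{X}_g^*}\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\tilde f}\newcommand{\tg}{\tilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\LMO}{LMO}\DeclareMathOperator{\Cut}{Cut}
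\DeclareMathOperator{\conv}{conv}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\title{Tight Per-Level Complexity of Stochastic Simple Bilevel Optimization\\
with Convex and Non-convex Upper-level Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of selecting, among the minimizers of a convex stochastic function $g$, a stationary point of a second stochastic function $f$. For target accuracies $\epsilon_f$ and $\epsilon_g$, the best known projection-free method uses $\tO(\max\{\epsilon_f^{-2},\epsilon_g^{-2}\})$ stochastic queries to each level if $f$ is convex, and $\tO(\max\{\epsilon_f^{-3},\epsilon_g^{-3}\})$ otherwise. We determine the complexity of each level up to logarithmic factors. Let $f$ be $\rho$-weakly convex on a domain of diameter $D$, and put $\kappa=1+\rho D^2/\epsilon_f$. We give a conditional gradient method with two parallel cutting planes that makes $\tO(\kappa/\epsilon_f^2)$ upper-level and $\tO(\kappa/\epsilon_g^2)$ lower-level queries. For a general non-convex $f$, these bounds are $\tO(\epsilon_f^{-3})$ and $\tO(\epsilon_f^{-1}\epsilon_g^{-2})$. The method does not know $\rho$, uses no function values, needs only second moments of the noise, and minimizes linear functions only over the base set. We prove matching lower bounds for both levels, valid even for bounded noise and smooth samples in dimension $\cO(\kappa)$. In particular, non-convexity of the upper level multiplies the cost of the convex lower level by $\kappa$, even when $f$ is known exactly. We also obtain smaller bounds for finite sums and for convex lower-level samples.
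\end{abstract}

\section{Introduction}

In simple bilevel optimization, a secondary objective is used to choose among the solutions of a primary optimization problem. Such problems arise when a training loss has many minimizers, as in over-parameterized and continual learning \cite{jiang23,cao23}. On large datasets both losses can only be sampled, which leads to the \emph{stochastic simple bilevel problem}
\begin{equation}\label{eq:problem}
\min_{\vx\in\R^d}\ f(\vx)=\E[\tf(\vx,\theta)]\qquad\text{s.t.}\quad
\vx\in\Xg:=\argmin_{\vz\in\cZ}\ g(\vz)=\E[\tg(\vz,\xi)].
\end{equation}
Here $\cZ$ is a compact convex set, $g$ is smooth and convex, and $f$ is smooth. The goal is a point whose lower-level gap is at most $\epsilon_g$ and whose Frank--Wolfe (FW) gap relative to $\Xg$ is at most $\epsilon_f$. We write $\epsilon=\min\{\epsilon_f,\epsilon_g\}$.

The difficulty is that $\Xg$ has to be learned from noisy data while $f$ is being optimized over it. Cao, Jiang, Abolfazli, Yazdandoost Hamedani and Mokhtari \cite{cao23} enclose $\Xg$ in a random halfspace at each iteration. Their method SBCGI makes $\tO(\epsilon^{-2})$ queries to each level to bound the objective gap of a convex $f$, and $\tO(\epsilon^{-3})$ to bound the FW gap of a non-convex $f$ \cite[Theorems 4.4 and 4.5]{cao23}. It relies on sub-Gaussian noise, on sampled values of $g$, and on a linear minimization oracle (LMO) for $\cZ$ intersected with a halfspace. Giang-Tran, Shafiee and Ho-Nguyen \cite{giang25} need only the LMO of $\cZ$, but their complexities are $\tO(\epsilon^{-4})$ and $\tO(\epsilon^{-7})$. These results leave open what each level really costs. For instance, $g$ alone can be minimized with $\cO(\epsilon_g^{-2})$ queries, and one may ask whether this many also suffice in \eqref{eq:problem}. We show that the answer is negative in general, and that $\epsilon_g^{-3}$ is nevertheless not the right dependence.

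\begin{table}[t]
\centering
\caption{Complexity of \eqref{eq:problem}, without logarithmic factors. C, NC and WC denote convex, non-convex and $\rho$-weakly convex. We have $\kappa=1$ for C and $\kappa=\cO(1/\epsilon_f)$ for NC. The symbol $\mathcal H$ denotes a halfspace.}\label{tab}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llcccccc}
\toprule
Reference & Setting & $f$ & Criterion & Queries to $f$ & Queries to $g$ & LMO calls & LMO set\\
\midrule
\cite{giang25} & Stochastic & C & value & $\epsilon^{-4}$ & $\epsilon^{-4}$ & $\epsilon^{-4}$ & $\cZ$\\
\cite{giang25} & Stochastic & NC & FW gap & $\epsilon^{-7}$ & $\epsilon^{-7}$ & $\epsilon^{-7}$ & $\cZ$\\
\cite{cao23} & Stochastic & C & value & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\cZ\cap\mathcal H$\\
\cite{cao23} & Stochastic & NC & FW gap & $\epsilon^{-3}$ & $\epsilon^{-3}$ & $\epsilon^{-3}$ & $\cZ\cap\mathcal H$\\
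\textbf{Theorem \ref{thm:main}} & Stochastic & WC & FW gap & $\kappa\epsilon_f^{-2}$ & $\kappa\epsilon_g^{-2}$ & $\kappa\epsilon^{-1}$ & $\cZ$\\
\textbf{Theorem \ref{thm:lower}} & Lower bound & WC & FW gap & $\kappa\epsilon_f^{-2}$ & $\kappa\epsilon_g^{-2}$ & -- & any\\
\textbf{Theorem \ref{thm:cvx}} & Convex $\tg(\cdot,\xi)$ & WC & FW gap & $\kappa\epsilon_f^{-2}$ & $\epsilon_g^{-2}+\kappa\epsilon_g^{-3/2}$ & $\kappa\epsilon^{-1}$ & $\cZ$\\
\midrule
\cite{cao23} & Finite-sum & C & value & $\sqrt n\,\epsilon^{-1}$ & $\sqrt n\,\epsilon^{-1}$ & $\epsilon^{-1}$ & $\cZ\cap\mathcal H$\\
\cite{cao23} & Finite-sum & NC & FW gap & $\sqrt n\,\epsilon^{-2}$ & $\sqrt n\,\epsilon^{-2}$ & $\epsilon^{-2}$ & $\cZ\cap\mathcal H$\\
\textbf{Theorem \ref{thm:fs}} & Finite-sum & WC & FW gap & $n+\sqrt n\,\kappa\epsilon_f^{-1}$ & $n+\sqrt n\,\kappa\epsilon_g^{-1}$ & $\kappa\epsilon^{-1}$ & $\cZ$\\
\bottomrule
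\end{tabular}}
\end{table}

\medskip\noindent\textbf{Contributions.}
We propose the Two-Cut Conditional Gradient method (TCCG). It uses one cutting plane to test for stationarity and a slightly looser one to move. A single analysis covers all upper-level objectives through the quantity $\kappa=1+\rho D^2/\epsilon_f$, where $\rho$ is the weak convexity modulus of $f$. Table~\ref{tab} compares the following results with earlier work.
\begin{itemize}[leftmargin=7mm]
\item (Stochastic setting) With high probability, TCCG finds an $(\epsilon_f,\epsilon_g)$-stationary point using $\tO(\kappa/\epsilon_f^2)$ upper-level gradients, $\tO(\kappa/\epsilon_g^2)$ lower-level gradients, and $\tO(\kappa/\epsilon)$ calls to the LMO of $\cZ$. For non-convex $f$ this lowers the exponent of $1/\epsilon_g$ from three to two. It also extends the $\tO(\epsilon^{-2})$ bound of \cite{cao23} from the objective gap to the stronger FW gap, and from convex $f$ to all $f$ with $\rho D^2=\cO(\epsilon_f)$. Our assumptions are weaker than those of \cite{cao23}.
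\item (Lower bounds) Every algorithm needs $\Omega(\kappa/\epsilon_f^2)$ upper-level and $\Omega(\kappa/\epsilon_g^2)$ lower-level queries, already under the assumptions of \cite{cao23}. The total complexity of the non-convex problem is therefore $\tilde\Theta(\epsilon_f^{-3}+\epsilon_f^{-1}\epsilon_g^{-2})$.
\item (Structured settings) If every lower-level sample is convex, then $\tO(\epsilon_g^{-2}+\kappa\epsilon_g^{-3/2})$ lower-level queries suffice. For sums of $n$ functions, level $h\in\{f,g\}$ costs $\tO(n+\sqrt n\,\kappa/\epsilon_h)$ queries.
\end{itemize}

\subsection{Related work}

\noindent\textbf{Stochastic simple bilevel.}
Before \cite{cao23,giang25}, an $\cO(\epsilon^{-4})$ projection-based method for convex objectives was given in \cite{jalil24}. The recent papers \cite{ahmadi26,cortild26} allow both levels to be non-convex and count the queries to each level separately. They measure stationarity by gradient norms in an unconstrained domain, so their bounds are not comparable with ours.

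\smallskip\noindent\textbf{Deterministic simple bilevel.}
The combination of conditional gradients with a lower-level cutting plane is due to Jiang et al.\ \cite{jiang23}. Their non-convex bound $\cO(\max\{\epsilon_f^{-2},\epsilon_f^{-1}\epsilon_g^{-1}\})$ is a deterministic precedent for the product form of our bounds. Iterative regularization with the LMO of $\cZ$ is studied in \cite{giang23}, near-optimal projection-based methods for convex problems in \cite{zhang24}, and a proximal method for non-convex upper levels in \cite{merchav26}. These works use exact gradients.

\smallskip\noindent\textbf{Single-level complexity.}
Variance-reduced conditional gradient methods reach FW gap $\epsilon$ with $\cO(\epsilon^{-3})$ queries \cite{yurtsever19}. An $\Omega(\epsilon^{-3})$ bound for the gradient norm under mean-square smoothness is proved in \cite{arjevani23}, and lower bounds for the FW gap appear in \cite{buzaglo26}. The exponent in our upper-level lower bound is thus the expected one. The lower-level bound is specific to bilevel problems. Its construction borrows two ideas: a hidden descending path inside a background that drifts toward the start of the path \cite{vavasis93,bubeck20}, and hinge functions on exponentially many nearly orthogonal directions \cite{feldman16}.

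\section{Preliminaries}

\subsection{Motivating examples}

\noindent\textit{Example 1: Mildly non-convex selection.}
Let $g$ be an over-parameterized regression loss, and let $f$ be a convex validation loss plus the penalty $\lambda\sum_i\log(1+x_i^2)$. Then $f$ is $(\lambda/4)$-weakly convex. Earlier guarantees jump from $\epsilon^{-2}$ to $\epsilon^{-3}$ once convexity is lost, however small $\lambda$ is. Our bounds vary continuously with $\lambda$.

\smallskip\noindent\textit{Example 2: Unequal accuracies.}
Suppose that $g$ grows quadratically away from $\Xg$ and that we want an output within distance $\epsilon_f$ of $\Xg$. We then take $\epsilon_g\asymp\epsilon_f^2$. For non-convex $f$, the bound of \cite{cao23} becomes $\tO(\epsilon_f^{-6})$ at both levels. Ours are $\tO(\epsilon_f^{-3})$ at the upper level and $\tO(\epsilon_f^{-5})$ at the lower level. The latter drops to $\tO(\epsilon_f^{-4})$ for a least-squares lower level.

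\subsection{Assumptions and definitions}

All norms are Euclidean. We use $h\in\{f,g\}$ to refer to either level, and $\xi$ for its sample.

\begin{assumption}\label{as:set}
The set $\cZ$ is compact and convex, and its diameter is at most $D$. For any $\vu$ we can compute a point $\LMO(\vu)\in\argmin_{\vs\in\cZ}\ip{\vu}{\vs}$.
\end{assumption}

\begin{assumption}\label{as:oracle}
For $h\in\{f,g\}$, the functions $h$ and $\tilde h(\cdot,\xi)$ are continuously differentiable near $\cZ$. For all $\vx,\vy\in\cZ$:
\begin{enumerate}[(i),nosep]
\item $\E[\nabla\tilde h(\vx,\xi)]=\nabla h(\vx)$ and $\E\|\nabla\tilde h(\vx,\xi)-\nabla h(\vx)\|^2\le\sigma_h^2$;
\item $\E\|\nabla\tilde h(\vx,\xi)-\nabla\tilde h(\vy,\xi)\|^2\le L_h^2\|\vx-\vy\|^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:cvx}
The functions $g$ and $f+\frac\rho2\|\cdot\|^2$ are convex on $\cZ$, where $\rho\in[0,L_f]$.
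\end{assumption}

By Jensen's inequality $\nabla h$ is $L_h$-Lipschitz, so $\rho=L_f$ is always valid. Assumption~\ref{as:oracle} follows from the sub-Gaussian noise and almost sure smoothness assumed in \cite{cao23}. A \emph{query} evaluates one sample at one point of $\cZ$. As in \cite{cao23}, a sample may be queried at several points. Let $g^*=\min_\cZ g$ and $f^*=\min_{\Xg}f$.

\begin{definition}
The FW gap of $\vx\in\cZ$ is $\cG(\vx)=\max_{\vs\in\Xg}\ip{\nabla f(\vx)}{\vx-\vs}$. We call $\vx$ $(\epsilon_f,\epsilon_g)$-stationary if $\cG(\vx)\le\epsilon_f$ and $g(\vx)-g^*\le\epsilon_g$.
\end{definition}

This is the non-convex criterion of \cite{jiang23,cao23}. It implies their convex criterion, since $f(\vx)-f^*\le\cG(\vx)$ for convex $f$.

Enlarging $L_h$ if necessary, we assume that $R_h:=L_hD^2/\epsilon_h\ge1$. Let $G$ bound $\|\nabla f\|$ and $\|\nabla g\|$ on $\cZ$. For a failure probability $\delta\in(0,1)$, define
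\[
\kappa=1+\frac{\rho D^2}{\epsilon_f},\quad
\tau_f=\kappa+\log\Big(1+\frac{GD}{\epsilon_f}\Big),\quad
\tau_g=\kappa+\log\Big(1+\frac{GD}{\epsilon}\Big),\quad
\iota_h=\log\frac{2\tau_hR_h}{\delta}.
\]
In formal statements $\cO$ hides absolute constants, and $\tO$ also hides logarithms of $R_f$, $R_g$, $1+GD/\epsilon$ and $1/\delta$. The algorithm uses neither $\rho$ nor $G$.

\section{Algorithms}\label{sec:alg}

Throughout the upper bounds we fix
\begin{equation}\label{eq:params}
a=\frac{\epsilon_f}6,\qquad b=\frac{\epsilon_g}9,\qquad
\gamma_0=\frac{b}{24L_gD^2},\qquad \gamma=\min\Big\{\gamma_0,\frac a{2L_fD^2}\Big\}.
\end{equation}

\noindent\textbf{Two cutting planes.}
As in \cite{jiang23}, we first find a point $\vx_0$ that is nearly optimal for $g$. We then work with the affine functions
\[
\ell_\vx(\vs)=g(\vx)-g(\vx_0)+\ip{\nabla g(\vx)}{\vs-\vx},
\]
which satisfy
\begin{equation}\label{eq:lin}
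g(\vs)-g(\vx_0)-\tfrac12L_gD^2\le\ell_\vx(\vs)\le g(\vs)-g(\vx_0)\qquad(\vx,\vs\in\cZ).
\end{equation}
Suppose that $\hat\ell_t$ approximates $\ell_{\vx_t}$ within $b$ on $\cZ$. The shifted halfspace $\{\hat\ell_t\le2b\}$ then contains $\Xg$; shifting the cut to absorb noise is an idea of \cite{cao23}. We use this halfspace only to test $\vx_t$. If the test fails, we take a conditional gradient step over the larger halfspace $\{\hat\ell_t\le3b\}$.

The second plane is needed because the iterates are slightly infeasible, so $f(\vx_t)$ may fall far below $f^*$. Progress must therefore be measured against a minimizer $\vy^*$ of $f$ over a sublevel set of $g$ that contains all iterates. The point $\vy^*$ may violate both cuts. However, the looser cut admits a mixture of $\vy^*$ with the point that made the test fail. As a result, $f(\vx_t)-f(\vy^*)$ decays geometrically until it is of order $\rho D^2+\epsilon_f$, and the entire trajectory has length $\tO(\kappa D)$.

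\medskip\noindent\textbf{Solving the subproblem.}
Both cuts are strictly satisfied by $\vx_0$, so the classical bisection on a Lagrange multiplier applies. The procedure $\Cut(\vu,\hat\ell,c)$ is as follows. Write $\vs(\lambda)=\LMO(\vu+\lambda\nabla\hat\ell)$.
\begin{enumerate}[nosep]
\item If $\hat\ell(\vs(0))\le c$, return $\vs(0)$. Otherwise set $\lambda_-=0$ and $\lambda_+=(D\|\vu\|+a)/b$. If $\hat\ell(\vs(\lambda_+))>c$, abort.
\item Bisect $[\lambda_-,\lambda_+]$, keeping $\hat\ell(\vs(\lambda_-))>c\ge\hat\ell(\vs(\lambda_+))$, until $\lambda_+-\lambda_-\le a/(2L_gD^2)$.
\item Return the point of the segment $[\vs(\lambda_-),\vs(\lambda_+)]$ at which $\hat\ell=c$.
\end{enumerate}

\medskip\noindent\textbf{Variance reduced estimators.}
We estimate a vector-valued map $\Phi$ along the trajectory, to accuracy $\eta$, by a \emph{tracker}. A tracker needs a \emph{restart} estimator of $\Phi(\vx)$ that costs $\cO(B)$ queries. It also needs an \emph{increment} estimator $\Delta(\vx,\vy)$ that costs $\cO(1)$ queries and satisfies
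\begin{equation}\label{eq:inc}
\E[\Delta(\vx,\vy)]=\Phi(\vy)-\Phi(\vx),\qquad\E\|\Delta(\vx,\vy)\|^2\le\Lambda^2\|\vx-\vy\|^2.
\end{equation}
Let $r=\eta/(2\Lambda)$ and $q=\lceil\sqrt B\rceil$. The tracker runs in epochs $k=1,2,\dots$.
\begin{enumerate}[nosep]
\item Epoch $k$ starts by making the current point the \emph{anchor}. It draws $m_k=\lceil\log_2(8k^2/\delta)\rceil$ independent restart estimates there, which we call \emph{copies}.
\item Nothing is sampled while the current point $\vy$ is within distance $r$ of the anchor $\vx$. Otherwise an \emph{update} takes place: each copy adds its own average of $1152q$ fresh draws of $\Delta(\vx,\vy)$, and $\vy$ becomes the anchor. If the epoch already contains $q$ updates, a new epoch starts at $\vy$ instead.
\item For each copy, consider the smallest closed ball around it that contains more than half of the copies. The tracker reports a copy whose ball has the least radius.
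\end{enumerate}
Each copy is a SARAH/SPIDER estimator \cite{nguyen17,fang18}, and the last step is the selection rule of \cite{nemirovski83,hsu16}. Since sampling is triggered by distance, the cost of a level depends on its own accuracy and on the length of the trajectory, but not on the stepsize.

We use three trackers, with $\Delta_h(\vx,\vy)=D(\nabla\tilde h(\vy,\xi)-\nabla\tilde h(\vx,\xi))$:
\begin{center}\small
\begin{tabular}{lccccc}
\toprule
Target & $\eta$ & Increment & $\Lambda$ & Restart draw & $v$\\
\midrule
$\Phi_0(\vx)=D\nabla g(\vx)$ & $b/2$ & $\Delta_g$ & $L_gD$ & $D\nabla\tg(\vx,\xi)$ & $\sigma_gD$\\
$\Phi_f(\vx)=D\nabla f(\vx)$ & $a$ & $\Delta_f$ & $L_fD$ & $D\nabla\tf(\vx,\theta)$ & $\sigma_fD$\\
$\Phi_\ell(\vx)=\big(D\nabla g(\vx)-D\nabla g(\vx_0),\ \ell_\vx(\vx_0)\big)$ & $b/4$ & $\Delta_\ell$ & $3L_gD$ & $\Delta_\ell(\vx_0,\vx)$ & $3L_gD^2$\\
\bottomrule
\end{tabular}
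\end{center}
A restart estimate is the average of $B=1+\lceil1152v^2/\eta^2\rceil$ restart draws. To define $\Delta_\ell(\vx,\vy)$, draw $\xi$ and an independent $U$ uniform on $[0,1]$. Put $\vd(\vz)=\nabla\tg(\vz,\xi)-\nabla\tg(\vx,\xi)$ and
\begin{equation}\label{eq:dell}
\Delta_\ell(\vx,\vy)=\Big(D\,\vd(\vy),\ \ip{\vd(\vy)}{\vx_0-\vy}+\ip{\vd(\vx+U(\vy-\vx))}{\vy-\vx}\Big).
\end{equation}
The gradient at a random point of the segment replaces a difference of function values, a device also used in \cite{zhang20}.

\subsection{The two-cut conditional gradient method}

Algorithm~\ref{alg} assembles these parts. Phase I is a conditional gradient method for $g$ that produces $\vx_0$. Phase II alternates between the test and the step.

\begin{algorithm}[ht]
\caption{TCCG}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $\vz\in\cZ$, the parameters \eqref{eq:params}, and $\delta\in(0,1)$
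\Loop\Comment{Phase I}
\State Get the estimate $\vw$ of $\Phi_0(\vz)$ and compute $\vs=\LMO(\vw)$
\State \textbf{if} $\ip{\vw}{\vz-\vs}\le3bD$ \textbf{then} set $\vx_0=\vz$, store $\vw$, and leave the loop
\State $\vz\gets\vz+\gamma_0(\vs-\vz)$
\EndLoop
\For{$t=0,1,2,\dots$}\Comment{Phase II}
\State Get the estimates $D\vu_t$ of $\Phi_f(\vx_t)$ and $(\vp_t,p_t')$ of $\Phi_\ell(\vx_t)$
\State Define $\hat\ell_t(\vs)=p_t'+\ip{\vw+\vp_t}{\vs-\vx_0}/D$
\State Compute $\vs_t^\circ=\Cut(\vu_t,\hat\ell_t,2b)$
\State \textbf{if} $\ip{\vu_t}{\vx_t-\vs_t^\circ}\le4a$ \textbf{then return} $\vx_t$
\State Compute $\vs_t=\Cut(\vu_t,\hat\ell_t,3b)$ and set $\vx_{t+1}=\vx_t+\gamma(\vs_t-\vx_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

We first control the errors of the trackers and of $\Cut$, and then state the complexity bounds. All proofs are in the appendix.

\subsection{High probability bound for the error terms}

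Call an epoch \emph{regular} if, conditionally on the past, its restart estimator has mean squared error at most $\eta^2/1152$.

\begin{lemma}\label{lem:track}
Suppose that \eqref{eq:inc} holds. Run a tracker on adaptively chosen points, with consecutive points at distance at most $r$. With probability at least $1-\delta/4$, every estimate reported in a regular epoch is within $\eta$ of the value of $\Phi$ at the current point. On a trajectory of length $P$, the number of queries is
\[
\cO\Big(\Big(B+\sqrt B\,\frac{\Lambda P}\eta\Big)\log\frac{2+\Lambda P/\eta}\delta\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:est}
The three trackers of Algorithm~\ref{alg} satisfy the hypotheses of Lemma~\ref{lem:track}, and all their epochs are regular. Whenever their estimates have the prescribed accuracies $\eta$,
\begin{equation}\label{eq:good}
D\|\vu_t-\nabla f(\vx_t)\|\le a\qquad\text{and}\qquad\max_{\vs\in\cZ}|\hat\ell_t(\vs)-\ell_{\vx_t}(\vs)|\le b.
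\end{equation}
\end{lemma}

The next lemma shows that a cut costs only logarithmically many calls to the LMO of $\cZ$.

\begin{lemma}\label{lem:cut}
Suppose that \eqref{eq:good} holds, that $g(\vx_0)-g^*\le4b$, and that $c\in\{2b,3b\}$. Then $\Cut(\vu_t,\hat\ell_t,c)$ makes $\cO(\log(2R_g(1+GD/\epsilon_f)))$ LMO calls and returns $\vs\in\cZ$ with
\[
\hat\ell_t(\vs)\le c,\qquad\ip{\vu_t}{\vs}\le\min\{\ip{\vu_t}{\vz}:\vz\in\cZ,\ \hat\ell_t(\vz)\le c\}+a.
\]
\end{lemma}

\subsection{Convergence and complexity results for the stochastic setting}

Let $N_f$ and $N_g$ be the numbers of queries to the two levels, including those made in Phase I.

\begin{theorem}[Stochastic setting]\label{thm:main}
Under Assumptions~\ref{as:set}--\ref{as:cvx}, with probability at least $1-\delta$, TCCG returns an $(\epsilon_f,\epsilon_g)$-stationary point after
\[
N_f=\cO\Big(\tau_f\,\iota_f\,\frac{(\sigma_fD+L_fD^2)^2}{\epsilon_f^2}\Big),\qquad
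N_g=\cO\Big(\tau_g\,\iota_g\,\frac{(\sigma_gD+L_gD^2)^2}{\epsilon_g^2}\Big)
\]
stochastic gradient queries and $\tO(\kappa(R_f+R_g))$ calls to the LMO of $\cZ$.
\end{theorem}

The bounds are free of the dimension, and the bound on $N_f$ is free of $\epsilon_g$. For convex $f$ they read $N_f=\tO(\epsilon_f^{-2})$ and $N_g=\tO(\epsilon_g^{-2})$. For any smooth $f$ they read $N_f=\tO(\epsilon_f^{-3})$ and $N_g=\tO(\epsilon_f^{-1}\epsilon_g^{-2})$.

\begin{remark}
When $\epsilon_f=\epsilon_g$, these two extreme cases have the same query exponents as in \cite{cao23}, and our convex bound has one more logarithmic factor. Theorem~\ref{thm:lower} shows that the exponents cannot be lowered. The gains in these two cases are the weaker assumptions, the stronger convex criterion, and a factor $1/\epsilon$ fewer calls to a simpler LMO. Unlike SBCGI, our method uses mini-batches.
\end{remark}

In regression problems each lower-level sample is itself convex. The factor $\kappa$ can then be separated from the term $\epsilon_g^{-2}$.

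\begin{theorem}[Stochastic setting with convex lower-level samples]\label{thm:cvx}
Suppose in addition that every $\tg(\cdot,\xi)$ is convex on $\R^d$ with an $L_g$-Lipschitz gradient. Use $v^2=40L_gD^2\epsilon_g$ in the tracker of $\Phi_\ell$. Then Theorem~\ref{thm:main} holds with
\[
N_g=\tO\Big(\frac{(\sigma_gD+L_gD^2)^2}{\epsilon_g^2}+\kappa\Big(\frac{L_gD^2}{\epsilon_g}\Big)^{3/2}\Big).
\]
\end{theorem}

\subsection{Convergence and complexity results for the finite-sum setting}

Now let each level be an average of $n$ components, sampled uniformly. As in \cite{cao23}, values and gradients of components are available. Each of the three targets can then be computed exactly with $\cO(n)$ queries.

\begin{theorem}[Finite-sum setting]\label{thm:fs}
Under Assumptions~\ref{as:set}--\ref{as:cvx}, run TCCG with exact restarts and $B=n$. Then Theorem~\ref{thm:main} holds with
\[
N_h=\cO\Big(\iota_h\Big(n+\sqrt n\,\tau_h\frac{L_hD^2}{\epsilon_h}\Big)\Big),\qquad h\in\{f,g\}.
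\]
\end{theorem}

For non-convex $f$ the total is $\tO(n+\sqrt n(\epsilon_f^{-2}+\epsilon_f^{-1}\epsilon_g^{-1}))$. This is linear in $1/\epsilon_g$, whereas the bound of \cite[Theorem 4.7]{cao23} is quadratic. We do not claim that Theorems~\ref{thm:cvx} and~\ref{thm:fs} are optimal.

\subsection{Matching lower bounds for the stochastic setting}

Call an instance \emph{normalized} if it satisfies Assumptions~\ref{as:set}--\ref{as:cvx} with $D=6$ and $L_h=\sigma_h=G=1$, and if the following stronger conditions hold on $\cZ$. Every sample function has a $1$-Lipschitz gradient, and its value and gradient always differ from their means by at most $1$. Such instances satisfy all assumptions of \cite{cao23}. We allow arbitrary randomized adaptive algorithms. A query at a point of $\cZ$ returns both the value and the gradient of a new or previously used sample.

\begin{theorem}[Lower bounds]\label{thm:lower}
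There is an absolute constant $c>0$ with the following property. For every $\rho\in[0,1]$, $\epsilon_f,\epsilon_g\in(0,c]$ and $h\in\{f,g\}$, there is a finite family of normalized instances in dimension $\cO(1+\rho/\epsilon_f)$ that differ only at level $h$. Any algorithm that finds an $(\epsilon_f,\epsilon_g)$-stationary point of each of them with probability at least $2/3$, using at most $N$ queries to level $h$, has
\[
N\ge c\Big(1+\frac\rho{\epsilon_f}\Big)\frac1{\epsilon_h^2}.
\]
\end{theorem}

Thus Theorem~\ref{thm:main} is optimal in $\epsilon_f$, $\epsilon_g$ and $\rho$ at both levels simultaneously, up to logarithmic factors. In the hard instance for $h=g$, a known function $f$ decreases along every branch of a binary tree of depth $\Theta(\kappa)$ whose edges have constant length. Only one branch is feasible, and every approximately stationary point identifies its leaf. Finding that branch costs $\Omega(\epsilon_g^{-2})$ queries per fork.

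\begin{thebibliography}{CJAYM23}\small

\bibitem[ACMY26]{ahmadi26} M.~M. Ahmadi, J.~Cao, A.~Mokhtari, and E.~Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.

\bibitem[ACD+23]{arjevani23} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem[BM20]{bubeck20} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.

\bibitem[BK26]{buzaglo26} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

\bibitem[CJAYM23]{cao23} J.~Cao, R.~Jiang, N.~Abolfazli, E.~Yazdandoost Hamedani, and A.~Mokhtari. Projection-free methods for stochastic simple bilevel optimization with convex lower-level problem. \emph{NeurIPS}, 2023. arXiv:2308.07536.

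\bibitem[CSPC26]{cortild26} D.~Cortild, M.~Staudigl, J.~Peypouquet, and C.~Cartis. Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580, 2026.

\bibitem[FLLZ18]{fang18} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.

\bibitem[Fel16]{feldman16} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.

\bibitem[GHL23]{giang23} K.-H. Giang-Tran, N.~Ho-Nguyen, and D.~Lee. A projection-free method for solving convex bilevel optimization problems. arXiv:2311.09738, 2023.

\bibitem[GSH25]{giang25} K.-H. Giang-Tran, S.~Shafiee, and N.~Ho-Nguyen. Conditional gradient methods with standard LMO for stochastic simple bilevel optimization. \emph{NeurIPS}, 2025.

\bibitem[HS16]{hsu16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 2016.

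\bibitem[JYE24]{jalil24} A.~Jalilzadeh, F.~Yousefian, and M.~Ebrahimi. Stochastic approximation for estimating the price of stability in stochastic Nash games. \emph{ACM Transactions on Modeling and Computer Simulation}, 2024.

\bibitem[JAMY23]{jiang23} R.~Jiang, N.~Abolfazli, A.~Mokhtari, and E.~Yazdandoost Hamedani. A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. \emph{AISTATS}, 2023.

\bibitem[MS26]{merchav26} R.~Merchav and S.~Sabach. A first-order method for nonconvex simple bi-level optimization. arXiv:2611.39663, 2026.

\bibitem[NY83]{nemirovski83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[NLST17]{nguyen17} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

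\bibitem[Vav93]{vavasis93} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 1993.

\bibitem[XZ14]{xiao14} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM Journal on Optimization}, 2014.

\bibitem[YSC19]{yurtsever19} A.~Yurtsever, S.~Sra, and V.~Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. \emph{ICML}, 2019.

\bibitem[ZCXZ24]{zhang24} H.~Zhang, L.~Chen, J.~Xu, and J.~Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.

\bibitem[ZLJSJ20]{zhang20} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Supporting lemmas}

\subsection{Proof of Lemma~\ref{lem:track}}

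Condition on the past at the start of a regular epoch $k$. Write $m=m_k$ and $V=\eta^2/576$. Let $\ve_{j,i}$ be the error of copy $j$ at the anchor after $i\le q$ updates, and define
\[
Y_{j,i}=\|\ve_{j,i}\|^2+(q-i)\frac V{2q}.
\]
These variables are frozen if no further update occurs. Regularity gives $\E[Y_{j,0}]\le V$.

Consecutive anchors are at distance at most $2r$. Condition on everything that precedes the sampling in an update. The changes of the errors are then centered and independent across copies, and each has second moment at most $\Lambda^2(2r)^2/(1152q)=V/(2q)$. Hence, for every fixed set $J$ of copies, $\prod_{j\in J}Y_{j,i}$ is a nonnegative supermartingale in $i$ with initial mean at most $V^{|J|}$. This remains true although the trajectory depends on all the copies.

Call a copy \emph{bad} if its error exceeds $\eta/6$, which forces $Y_{j,i}>16V$. By the maximal inequality for nonnegative supermartingales, the probability that all copies in $J$ are bad at some common time is at most $16^{-|J|}$. Take a union bound over the sets of size $\lceil m/2\rceil$. Except with probability $2^m16^{-m/2}\le\delta/(8k^2)$, more than half of the copies are good at every time of the epoch. These failure probabilities sum to less than $\delta/4$.

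Suppose that more than half of the copies are good. The ball of radius $\eta/3$ around a good copy contains all good copies, so the ball of the reported copy has radius at most $\eta/3$. That ball contains a good copy. The reported error at the anchor is therefore at most $\eta/2$. By \eqref{eq:inc} the map $\Phi$ is $\Lambda$-Lipschitz, so passing from the anchor to the current point adds at most $\Lambda r=\eta/2$.

Finally, the anchor changes at most $P/r$ times, so there are at most $1+P/(rq)$ epochs. The cost is at most the largest $m_k$ times $\cO(B+BP/(rq)+qP/r)=\cO(B+\sqrt B\,P/r)$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

For $\Phi_0$ and $\Phi_f$, condition \eqref{eq:inc} is immediate from Assumption~\ref{as:oracle}. For $\Phi_\ell$, we have
\[
\ell_\vy(\vx_0)-\ell_\vx(\vx_0)=\ip{\nabla g(\vy)-\nabla g(\vx)}{\vx_0-\vy}+\big[g(\vy)-g(\vx)-\ip{\nabla g(\vx)}{\vy-\vx}\big].
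\]
The bracket equals $\int_0^1\ip{\nabla g(\vx+u(\vy-\vx))-\nabla g(\vx)}{\vy-\vx}\,du$, so \eqref{eq:dell} is unbiased. Its two blocks have root mean squares at most $L_gD\|\vx-\vy\|$ and $2L_gD\|\vx-\vy\|$. Thus $\Lambda=3L_gD$ is valid.

Since $\Phi_\ell(\vx_0)=0$, all three restart draws are unbiased with variance at most $v^2$. Hence all epochs are regular. The three radii $r$ are $b/(4L_gD)$, $a/(2L_fD)$ and $b/(24L_gD)$. By \eqref{eq:params}, they bound the corresponding step lengths.

The first inequality in \eqref{eq:good} is the accuracy of the tracker of $\Phi_f$. For the second, write $\ell_{\vx_t}(\vs)=\ell_{\vx_t}(\vx_0)+\ip{\nabla g(\vx_t)}{\vs-\vx_0}$. The errors of $p_t'$, $\vp_t$ and $\vw$ contribute at most $b/4$, $b/4$ and $b/2$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Put $\phi=\hat\ell_t-c$. By \eqref{eq:lin}, \eqref{eq:good} and $9b\le L_gD^2$,
\[
\phi(\vx_0)\le-b,\qquad\phi(\vs)\ge-8b-\tfrac12L_gD^2\ge-2L_gD^2\quad(\vs\in\cZ).
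\]
If $\phi(\vs(0))\le0$, the returned point is an exact minimizer. Otherwise, comparing $\vs(\lambda_+)$ with $\vx_0$ gives $\phi(\vs(\lambda_+))\le\phi(\vx_0)+D\|\vu_t\|/\lambda_+<0$ for the initial $\lambda_+$. So the procedure does not abort. The bound on the number of halvings follows from $\lambda_+\le(GD+2a)/b$.

At termination let $\vs_\pm=\vs(\lambda_\pm)$, and write the output as $\vs=\vartheta\vs_++(1-\vartheta)\vs_-$, so that $\phi(\vs)=0$. Every $\vz\in\cZ$ with $\phi(\vz)\le0$ satisfies
\[
\ip{\vu_t}{\vz}\ge\ip{\vu_t}{\vz}+\lambda_\pm\phi(\vz)\ge\ip{\vu_t}{\vs_\pm}+\lambda_\pm\phi(\vs_\pm).
\]
Averaging the two inequalities with weights $\vartheta$ and $1-\vartheta$ yields
\[
\ip{\vu_t}{\vz}\ge\ip{\vu_t}{\vs}+\vartheta(\lambda_+-\lambda_-)\phi(\vs_+)\ge\ip{\vu_t}{\vs}-a,
\]
as required. \qed

\subsection{Progress in the two phases}

\begin{lemma}\label{lem:phase1}
If all estimates of $\Phi_0$ are accurate to $b/2$, then Phase I ends after $\cO(\gamma_0^{-1}\log(2+GD/\epsilon_g))$ steps, and $g(\vx_0)-g^*\le4b$.
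\end{lemma}

\begin{proof}
Let $\Gamma=\ip{\vw}{\vz-\vs}/D$. Convexity gives $g(\vz)-g^*\le\Gamma+b/2$, which proves the last claim. If $\Gamma>3b$, smoothness shows that the step lowers $g$ by at least
\[
\gamma_0(\Gamma-b)\ge\gamma_0\max\{b,\tfrac12(g(\vz)-g^*)\}.
\]
The gap is thus at most $b$ after $\lceil(2/\gamma_0)\log(1+GD/b)\rceil$ steps, and at most $1/\gamma_0$ steps can follow.
\end{proof}

For Phase II, define
\[
\mathcal C=\{\vx\in\cZ:g(\vx)\le g(\vx_0)+5b\},\qquad\vy^*\in\argmin_{\mathcal C}f,\qquad E_t=f(\vx_t)-f(\vy^*).
\]

\begin{lemma}\label{lem:step}
Suppose that $g(\vx_0)-g^*\le4b$, that $\vx_t\in\mathcal C$, and that \eqref{eq:good} holds at iteration $t$.
\begin{enumerate}[(i),nosep]
\item If TCCG returns $\vx_t$, then $\vx_t$ is $(\epsilon_f,\epsilon_g)$-stationary.
\item Otherwise $\vx_{t+1}\in\mathcal C$ and $E_{t+1}\le E_t-\gamma\max\{a,\frac14(E_t-\frac12\rho D^2)\}$.
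\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\vx_t\in\mathcal C$, we have $g(\vx_t)-g^*\le9b=\epsilon_g$. Each $\vs\in\Xg$ has $\hat\ell_t(\vs)\le b$ by \eqref{eq:lin}. Lemma~\ref{lem:cut} and the stopping test give
\[
\ip{\nabla f(\vx_t)}{\vx_t-\vs}\le\ip{\vu_t}{\vx_t-\vs}+a\le\ip{\vu_t}{\vx_t-\vs_t^\circ}+2a\le6a=\epsilon_f.
\]

(ii) We have $\ell_{\vx_t}(\vs_t)\le4b$ and $\gamma L_gD^2/2\le b$. Smoothness of $g$ then gives
\[
g(\vx_{t+1})-g(\vx_0)\le(1-\gamma)(g(\vx_t)-g(\vx_0))+\gamma\ell_{\vx_t}(\vs_t)+\gamma b\le5b.
\]
Next, $\hat\ell_t(\vs_t^\circ)\le2b$, and $\hat\ell_t(\vy^*)\le6b$ by \eqref{eq:lin}. Hence both $\vs_t^\circ$ and $\frac34\vs_t^\circ+\frac14\vy^*$ satisfy $\hat\ell_t\le3b$. The failed test and weak convexity give, respectively,
\[
\ip{\vu_t}{\vx_t-\vs_t^\circ}>4a,\qquad\ip{\vu_t}{\vx_t-\vy^*}\ge E_t-\tfrac12\rho D^2-a.
\]
Comparing $\vs_t$ with these two feasible points by Lemma~\ref{lem:cut}, we obtain
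\[
\ip{\vu_t}{\vx_t-\vs_t}\ge\max\big\{3a,\ \tfrac74a+\tfrac14(E_t-\tfrac12\rho D^2)\big\}.
\]
Since $\gamma L_fD^2/2\le a/4$, smoothness of $f$ and \eqref{eq:good} give $E_t-E_{t+1}\ge\gamma(\ip{\vu_t}{\vx_t-\vs_t}-\frac54a)$. The claim follows.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:track} and~\ref{lem:est}, all estimates are accurate with probability at least $1-3\delta/4$. We work on this event. Lemma~\ref{lem:phase1} applies, and $\vx_0\in\mathcal C$. By induction, Lemma~\ref{lem:step} applies at every iteration. In particular $E_t\ge0$ throughout, and the returned point is $(\epsilon_f,\epsilon_g)$-stationary.

Lemma~\ref{lem:step}(ii) gives $E_{t+1}-\frac12\rho D^2\le(1-\gamma/4)(E_t-\frac12\rho D^2)$. Since $E_0\le GD$, after $\lceil(4/\gamma)\log(1+GD/a)\rceil$ steps we have $E_t\le\frac12\rho D^2+a$. Each later step lowers $E_t$ by at least $\gamma a$, so there are at most $(1+\rho D^2/(2a))/\gamma$ later steps. Phase II therefore has $\cO(\tau_f/\gamma)$ iterations and length $\cO(\tau_fD)$. Phase I has length $\cO(D\log(2+GD/\epsilon_g))$.

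For each tracker that queries level $h$, it follows that $\Lambda P/\eta=\cO(\tau_hR_h)$. By Lemma~\ref{lem:track}, its cost is
\begin{equation}\label{eq:cost}
\cO\big(\iota_h(B+\sqrt B\,\tau_hR_h)\big).
\end{equation}
Both $\sqrt B$ and $R_h$ are $\cO((\sigma_hD+L_hD^2)/\epsilon_h)$, which proves the query bounds. The LMO bound follows from Lemmas~\ref{lem:cut} and~\ref{lem:phase1}, because $1/\gamma=\cO(R_f+R_g)$. \qed

\subsection{Proof of Theorem~\ref{thm:cvx}}

We use the usual variance bound for convex samples, as in \cite{xiao14}. Fix $\vx^*\in\Xg$. Smoothness and convexity on $\R^d$ imply
\[
\|\nabla\tg(\vz,\xi)-\nabla\tg(\vx^*,\xi)\|^2\le2L_g\big(\tg(\vz,\xi)-\tg(\vx^*,\xi)-\ip{\nabla\tg(\vx^*,\xi)}{\vz-\vx^*}\big).
\]
For $\vz\in\cZ$ we have $\ip{\nabla g(\vx^*)}{\vz-\vx^*}\ge0$, so the right side has mean at most $2L_g(g(\vz)-g^*)$. If $g(\vx_0)-g^*\le4b$, it follows that $\E\|\nabla\tg(\vz,\xi)-\nabla\tg(\vx_0,\xi)\|^2\le8L_g\epsilon_g$ for all $\vz\in\mathcal C$. As $\mathcal C$ is convex, \eqref{eq:dell} gives $\E\|\Delta_\ell(\vx_0,\vx)\|^2\le40L_gD^2\epsilon_g$ for $\vx\in\mathcal C$. Thus every epoch that starts in $\mathcal C$ is regular.

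Work on the event of Lemma~\ref{lem:track} for all three trackers. If $\vx_0,\dots,\vx_t\in\mathcal C$, then the current epoch is regular, so \eqref{eq:good} holds at iteration $t$. Lemma~\ref{lem:step} then keeps the next iterate in $\mathcal C$. By induction all estimates are accurate, and the proof of Theorem~\ref{thm:main} applies. The tracker of $\Phi_\ell$ now has $B=\cO(R_g)$ and costs $\tO(\kappa R_g^{3/2})$ by \eqref{eq:cost}. Phase I has length $\tO(D)$ and costs $\tO((\sigma_gD+L_gD^2)^2/\epsilon_g^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:fs}}

Exact restarts make every epoch regular. The proof of Theorem~\ref{thm:main} therefore applies, with $B=n$ in \eqref{eq:cost}. \qed

\section{Proof of the lower bounds}

Fix an integer $K\ge1$. Let $\mathcal V$ be the tree of binary strings of length at most $K$, with root $o$. We write $|v|$ for the depth of $v$, $u\sim v$ for adjacency, and $|u\wedge v|$ for the length of the longest common prefix. We first show that a hidden leaf is expensive to find from noisy probes. We then build objectives whose stationary points reveal that leaf.

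\subsection{Noisy search in a tree}

\begin{lemma}\label{lem:search}
Let $\omega$ be a uniformly random leaf, and let $0<\beta\le1/17$. A probe at $v\in\mathcal V$ returns a fresh random sign with mean $\varphi(v,|v\wedge\omega|)$, where $|\varphi|\le1/2$ and $|\varphi(v,i)-\varphi(v,j)|\le\beta|i-j|$. An algorithm that makes at most $N$ probes and outputs $\omega$ with probability at least $2/3$ has $N=\Omega(K/\beta^2)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor1/(288\beta^2)\rfloor\ge1$. After the algorithm stops, append $m$ probes at the leaf it outputs. Fix $k\in\{0,\dots,K-1\}$. Call a probe at $v$ \emph{deep} if $|v\wedge\omega|\ge k$, and truncate the transcript at the $m$-th deep probe, if there is one. Let $\mathbb P$ be the joint law of $\omega$, the internal randomness, and the truncated transcript. Let $\mathbb Q$ be the same law when the means are replaced by $\varphi(v,\min\{|v\wedge\omega|,k\})$.

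Under $\mathbb Q$, the bits $\omega_{k+1},\dots,\omega_K$ are uniform and independent of everything else. So, given the transcript and the first $k$ bits, each deep probe satisfies
\[
\E_{\mathbb Q}(|v\wedge\omega|-k)^2\le\sum_{j\ge1}(2j-1)2^{-j}=3.
\]
The KL divergence between signs with means $p,p'\in[-\frac12,\frac12]$ is at most $(p-p')^2/(1-p'^2)\le\frac43(p-p')^2$. Probes that are not deep contribute nothing. By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le4\beta^2m\le1/72$. By Pinsker's inequality, the total variation distance is at most $1/12$.

Let $\mathcal B$ be the event that there are $m$ deep probes and that more than half of the first $m$ have $|v\wedge\omega|>k$. Given the transcript and the first $k$ bits, at most one value of $\omega_{k+1}$ produces $\mathcal B$. Hence $\mathbb Q(\mathcal B)\le1/2$ and $\mathbb P(\mathcal B)\le7/12$.

With probability at least $1/12$, therefore, the output is correct and $\mathcal B$ fails. In that case the appended probes are deep, so at least $m/2$ probes have $|v\wedge\omega|=k$. None of these is an appended probe, since $k<K$. The algorithm thus makes at least $m/24$ probes with $|v\wedge\omega|=k$ in expectation. Summing over $k$ gives $N\ge Km/24$.
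\end{proof}

\subsection{The hard functions}

Let $\zeta=10^{-4}$. Choose unit vectors $(\ve_v)_{v\in\mathcal V}$ in dimension $d'=\cO(K)$ with $|\ip{\ve_u}{\ve_v}|\le\zeta$ for $u\ne v$. Random normalized sign vectors have this property with positive probability, since each of the fewer than $4^{K+1}$ pairs fails with probability at most $2e^{-d'\zeta^2/2}$. Set
\[
\cY=\conv\{\ve_v:v\in\mathcal V\},\qquad\cZ=\cY\times[0,5].
\]
The diameter of $\cZ$ is less than $6$. We write its points as $(\vy,z)$. Put $y_v=\ip{\ve_v}{\vy}$, and put $y_{uv}=y_u+y_v$ for an edge $\{u,v\}$. If $\vy=\sum_v\lambda_v\ve_v$ is a convex combination, then $|y_v-\lambda_v|\le\zeta$. Consequently,
\begin{equation}\label{eq:mass}
-\zeta\le y_v\le1,\qquad\sum_{v\in S}y_v\le1+|S|\zeta\qquad(\vy\in\cY,\ S\subseteq\mathcal V).
\end{equation}
A node is \emph{heavy} if $y_v>1/3$, and an edge is \emph{active} if $y_{uv}>3/4$.

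Let $\psi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Note that $0\le\psi'\le3/2$. For $H:\mathcal V\to\R$, define
\begin{gather*}
M=64\sum_{\text{edges }\{u,v\}}(y_{uv}-\tfrac34)_+^2,\qquad\chi=\psi(M),\qquad\mu=(10y_o-9)_+^2,\\
\pi_v=\frac{(y_v-\frac13)_+^2}{\sum_u(y_u-\frac13)_+^2},\qquad
Q_v^H=H(v)+\frac{y_v}2+\sum_{u\sim v}\frac{1+H(u)-H(v)}2\,y_u,\qquad Q^H=\sum_v\pi_vQ_v^H.
\end{gather*}
The cutoff $\chi$ marks a neighborhood of the edges, and $Q^H$ interpolates $H$ there up to a bounded error. On the closure of $\{\chi>0\}$ some $y_v$ is at least $3/8$, so the denominator of $\pi_v$ is at least $1/576$. We set $\chi Q^H=0$ elsewhere.

Let $H_\circ(v)=K-|v|$, $\alpha=1/(100K)$ and $\psi_j=\psi(z-j)$. The upper-level objective will be a negative multiple of
\begin{equation}\label{eq:Psi}
\Psi_H=z+125(3-z)_+^2\chi+16\psi_1(6-z)\mu+\psi_3y_o+\alpha\chi\big[(1-\psi_1)Q^H+(\psi_1-\psi_3)Q^{H_\circ}\big].
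\end{equation}
Away from the tree, $\Psi_H$ increases first with $z$ and then toward the root. At the root it increases as $z$ returns to $0$, and from there it follows $H$ along the tree. The term $Q^{H_\circ}$ removes the saddle points between these regions.

The function $\Psi_H$ is affine in $H$. We may thus write $\Psi_H=\Psi_0+A_{\alpha H}$, where for $\theta\in\R^{\mathcal V}$ we define
\[
A_\theta=(1-\psi_1)\chi\sum_v\pi_v\Big(\theta_v+\sum_{u\sim v}\frac{\theta_u-\theta_v}2\,y_u\Big),\qquad
F_\theta=\sum_v\theta_v(y_v-\tfrac1{64})_+^2.
\]
The function $F_\theta$ will serve as the lower level.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C\ge1$ such that the following holds for all $\theta\in[-1,1]^{\mathcal V}$. The functions $\Psi_0$, $A_\theta$ and $F_\theta$ are continuously differentiable. On $\cZ$, their absolute values, gradient norms, and gradient Lipschitz constants are at most $C$. At a point of $\cZ$, the values and gradients of $A_\theta$ and $F_\theta$ involve at most $256$ entries of $\theta$, whose indices depend only on the point.
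\end{lemma}

\begin{proof}
Fix a point of $\cZ$. Since $1/64-\zeta>1/65$, at most $64$ nodes have $y_v\ge1/64$. Near the point, the only terms that do not vanish identically involve these nodes, their neighbors, the root, and $z$. Every node has at most three neighbors, which proves the last claim.

Locally, each function is therefore an expression of bounded size in boundedly many linear forms of norm one. Its coefficients are bounded, because $|\theta_v|\le1$ and $0\le\alpha H_\circ\le1$. It is built from $\psi$ and $(\cdot)_+^2$, whose derivatives are Lipschitz, by sums, products, compositions, and division by the denominator of $\pi_v$. That denominator exceeds $1/600$ near the closure of $\{\chi>0\}$, and outside this closure the terms containing it vanish locally. The chain rule gives the three bounds locally with an absolute constant, and convexity of $\cZ$ makes the Lipschitz bound global. The same observation about the denominator gives continuous differentiability on the whole space.
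\end{proof}

\subsection{Location of the stationary points}

Call $H:\mathcal V\to[0,2K]$ a \emph{height function} if $|H(u)-H(v)|=1$ on every edge. In that case
\[
Q_v^H=H(v)+\frac{y_v}2+\sum_{u\sim v,\ H(u)>H(v)}y_u.
\]
By \eqref{eq:mass}, a heavy node $v$ satisfies
\begin{equation}\label{eq:Qrange}
0\le Q_v^H-H(v)\le1+4\zeta-y_v/2\le\tfrac56+4\zeta.
\end{equation}
In particular $0\le\alpha Q^H\le3/100$ wherever $\chi>0$. For $\vs\in\cY$, write $\partial_\vs F=\ip{\nabla_\vy F}{\vs-\vy}$. If $F$ is affine, this equals $F(\vs)-F(\vy)$.

\begin{lemma}\label{lem:tree}
Let $H$ be a height function, and let $\vy\in\cY$ satisfy $\chi>0$. Then there are one or two heavy nodes, and each lies on every active edge. Moreover:
\begin{enumerate}[(i),nosep]
\item If $v$ is heavy, then $\partial_{\ve_v}\chi\ge0$ and $|\partial_{\ve_v}Q^H|\le100$. If also $\chi\le1/2$, then $\partial_{\ve_v}\chi\ge\chi$.
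\item If there are two heavy nodes and $v$ is the higher one, then $\partial_{\ve_v}Q^H\ge1/40$.
\item Let $v$ be the only heavy node. Suppose that it has a higher neighbor $w$, and that its other higher neighbors $u$ satisfy $\sum_uy_u\le1/32$. Then some $\vs\in[\ve_v,\ve_w]$ has $\partial_\vs\chi\ge0$ and $\partial_\vs Q^H\ge1/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is an active edge, and it contains a heavy node. By \eqref{eq:mass}, a node outside an active edge has $y_v\le1/4+3\zeta$ and is not heavy. This proves the first claim. Call $\vy$ \emph{saturated} if some edge has $y_{uv}\ge7/8$. In that case $M\ge1$, so $\chi=1$ and $\nabla\chi=0$. We omit the superscript $H$ below.

(i) The claims on $\chi$ are trivial if $\vy$ is saturated. Otherwise each active edge has $\partial_{\ve_v}y_{uv}\ge1/8-\zeta$ and $y_{uv}-3/4<1/8$. Hence $\partial_{\ve_v}M\ge M$, and $\partial_{\ve_v}\chi\ge0$. If $\chi\le1/2$, then $M\le1/2$, so $\partial_{\ve_v}\chi\ge6M(1-M)M\ge3M^2\ge\chi$.

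Every node $u$ has $|\partial_{\ve_v}Q_u|\le2$. With one heavy node, $\nabla Q=\nabla Q_v$. With two heavy nodes $u$ and $v$,
\begin{equation}\label{eq:dQ}
\partial_{\ve_v}Q=\pi_u\partial_{\ve_v}Q_u+\pi_v\partial_{\ve_v}Q_v+(Q_v-Q_u)\,\partial_{\ve_v}\pi_v.
\end{equation}
The gradient of $(s,t)\mapsto s^2/(s^2+t^2)$ has norm at most $(s^2+t^2)^{-1/2}$, which here is at most $24$. Thus $|\partial_{\ve_v}\pi_v|\le36$. Since $|Q_v-Q_u|\le2$, the bound $100$ follows.

(ii) Moving toward $\ve_v$ raises $y_v$ and lowers $y_u$, so $\partial_{\ve_v}\pi_v\ge0$. Also $Q_v\ge Q_u$ by \eqref{eq:Qrange}. The last term of \eqref{eq:dQ} is therefore nonnegative. Since $Q_u(\ve_v)\ge H(u)+1-3\zeta$, \eqref{eq:Qrange} gives $\partial_{\ve_v}Q_u\ge1/6-7\zeta$. The coordinates of the higher neighbors of $v$ sum to at most $1+4\zeta-y_{uv}$. Hence
\[
\partial_{\ve_v}Q_v\ge\Big(\frac12-2\zeta\Big)-\Big(\frac{y_v}2+1+4\zeta-y_{uv}\Big)=\frac{y_u+y_{uv}-1}2-6\zeta\ge\frac1{24}-6\zeta.
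\]
Both derivatives exceed $1/40$.

(iii) Here $\nabla Q=\nabla Q_v$. If $\vy$ is saturated, take $\vs=\ve_w$. The computation for $Q_u$ in (ii) gives $\partial_\vs Q_v\ge1/6-7\zeta$.

Otherwise take $t=(y_w-\frac1{100})_+$ and $\vs=(1-t)\ve_v+t\ve_w$. Let $\{u,v\}$ be an active edge. If $u=w$ or $t=0$, then $\partial_\vs y_{uv}\ge1/8-2\zeta$. In the remaining case, \eqref{eq:mass} gives
\[
\partial_\vs y_{uv}\ge1-t-2\zeta-y_u-y_v\ge\tfrac1{100}-5\zeta>0.
\]
So $\partial_\vs\chi\ge0$. Finally, since $y_{vw}<7/8$,
\[
\partial_\vs Q_v\ge\frac{1+t}2-4\zeta-\Big(\frac{y_v}2+y_w+\frac1{32}\Big)\ge\frac{1-y_{vw}}2-\frac1{200}-\frac1{32}-4\zeta\ge\frac1{40}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nostat}
Fix $(\vy,z)\in\cZ$, a leaf $\omega$, and a height function $H$. Let $W\subseteq\mathcal V$ contain the root, every heavy node, and the parent of each of its non-root nodes. Suppose that every $v\in W\setminus\{\omega\}$ has a higher neighbor in $W$, and that its other higher neighbors $u$ satisfy $\sum_uy_u\le1/32$. Unless $\omega$ is the only heavy node, one of the following holds, with $c_1=10^{-8}$:
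\begin{enumerate}[(A),nosep]
\item $(z'-z)\,\partial\Psi_H/\partial z\ge1/2$ for some $z'\in\{0,5\}$;
\item $\partial_\vs\Psi_H\ge c_1/K$ for some $\vs\in\conv\{\ve_v:v\in W\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_H$ and $\Psi'=\partial\Psi/\partial z$. Let $\chi_0=1/3000$, so that $\alpha\chi_0/40\ge c_1/K$. Differentiating \eqref{eq:Psi} gives
\[
\Psi'=1-250(3-z)_+\chi+16\big[(6-z)\psi_1'-\psi_1\big]\mu+\psi_3'y_o+e,\qquad|e|\le\tfrac1{20}.
\]
We use two facts about the root. First, if $y_o\ge0.9$, then the root is the only heavy node and $\vy$ is saturated. Thus $\chi<1$ implies $\mu=0$ and $\nabla\mu=0$. Second, if $\chi>0$ and the root is the only heavy node, then $\partial_{\ve_o}Q^{H_\circ}=(1-y_o)/2$.

\smallskip\noindent\emph{Suppose first that $z\le2$.} Then $\psi_3=\psi_3'=0$.
\begin{enumerate}[leftmargin=8mm]
\item If $\chi\le\chi_0$, then $\Psi'\ge1-\frac14-\frac1{20}$, and (A) holds with $z'=5$.
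\item If $\chi>\chi_0$ and $z\le1$, then $\Psi=z+\chi\,(125(3-z)^2+\alpha Q^H)$. Lemma~\ref{lem:tree} provides an $\vs$ as in (B) with $\partial_\vs\chi\ge0$ and $\partial_\vs Q^H\ge1/40$. Hence $\partial_\vs\Psi\ge\alpha\chi_0/40$.
\item If $\chi_0<\chi\le1/2$ and $z>1$, take a heavy node $v$. Lemma~\ref{lem:tree}(i), applied to $H$ and $H_\circ$, gives $\partial_{\ve_v}\Psi\ge125\chi-100\alpha\chi\ge\chi_0$. So (B) holds.
\item If $\chi>1/2$ and $z>1$, then $\Psi'\le1-125+120+\frac1{20}$, and (A) holds with $z'=0$.
\end{enumerate}

\noindent\emph{Suppose next that $z>2$.} Then $\psi_1=1$ and $\psi_1'=0$.
\begin{enumerate}[leftmargin=8mm,start=5]
\item If $y_o\ge0.95$, then $\mu\ge1/4$ and $\Psi'\le1-4+\frac32+\frac1{20}$. So (A) holds with $z'=0$.
\item If $0.91\le y_o<0.95$, then $\partial_{\ve_o}\mu=20(10y_o-9)(1-y_o)\ge1/10$. No term of \eqref{eq:Psi} decreases in this direction, so $\partial_{\ve_o}\Psi\ge1$ and (B) holds.
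\item If $y_o<0.91$ and $z\ge4$, then $\Psi=z+16(6-z)\mu+y_o$. Thus $\partial_{\ve_o}\Psi\ge0.09$ and (B) holds.
\item If $y_o<0.91$ and $z<4$, and either $z\ge3$ or $\chi\le\chi_0$, then $\Psi'\ge1-\frac1{12}-0.16-2\zeta-\frac1{20}\ge\frac12$. So (A) holds with $z'=5$.
\item If $y_o<0.91$, $z<3$ and $\chi>\chi_0$, then $\Psi=z+\chi\,(125(3-z)^2+\alpha Q^{H_\circ})+16(6-z)\mu$. If the root is the only heavy node, take $\vs=\ve_o$. Otherwise $y_o<0.9$, so $\nabla\mu=0$, and we apply Lemma~\ref{lem:tree} to $H_\circ$, for which the only higher neighbor is the parent. In both cases $\partial_\vs\chi\ge0$, $\partial_\vs\mu\ge0$ and $\partial_\vs Q^{H_\circ}\ge1/40$. Hence $\partial_\vs\Psi\ge\alpha\chi_0/40$ and (B) holds.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $c_2=1/(4C)$, with $C$ from Lemma~\ref{lem:smooth}, and set $K=\lfloor c_1c_2\rho/(2\epsilon_f)\rfloor$. Assume first that $K\ge1$. Then
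\begin{equation}\label{eq:K}
K=\Theta(\rho/\epsilon_f)=\Theta(1+\rho/\epsilon_f),\qquad c_2\rho\,c_1/K>\epsilon_f.
\end{equation}
Both families below are indexed by a leaf $\omega$ and have $f=-c_2\rho\Psi_H$ for a height function $H$. By Lemma~\ref{lem:smooth}, $\nabla f$ is $(\rho/2)$-Lipschitz, so $f$ is $\rho$-weakly convex. The same lemma gives the bounds required of normalized instances.

A sample will be a family of independent signs indexed by $\mathcal V$. We generate each sign by a probe when it is first needed. By Lemma~\ref{lem:smooth}, $N$ queries can be simulated with at most $256N$ probes, whether or not samples are reused. It remains to show that a stationary point determines $\omega$.

\medskip\noindent For the \textbf{lower level}, take $H(v)=|v|$, so that $f$ is deterministic and independent of $\omega$. Let $W$ be the set of prefixes of $\omega$, and put
\[
\nu=\frac1{16C},\qquad\beta=\Big(\frac{128}\nu\Big)^2\frac{\epsilon_g}{c_2}.
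\]
For $c$ small enough we have $\beta\le1/17$. Let $\tg=c_2F_\xi$, where the sign $\xi_v$ has mean $0$ for $v\in W$ and mean $\beta$ otherwise. Then
\[
g(\vy,z)=c_2\beta\sum_{v\notin W}(y_v-\tfrac1{64})_+^2.
\]
This function is convex, $g^*=0$, and $\Xg\supseteq\conv\{\ve_v:v\in W\}\times[0,5]$.

Let $(\vy,z)$ be $(\epsilon_f,\epsilon_g)$-stationary. From $g\le\epsilon_g$ we get $y_v\le\frac1{64}+\frac\nu{128}\le\frac1{32}$ for all $v\notin W$. Each node of $W\setminus\{\omega\}$ has one child in $W$ and one outside, so Lemma~\ref{lem:nostat} applies.

If (B) holds, then $(\vs,z)\in\Xg$, and $\cG(\vy,z)>\epsilon_f$ by \eqref{eq:K}. If (A) holds, let $\vy'=(1-\nu)\vy+\nu\ve_o$. For $v\notin W$,
\[
y_v'\le(1-\nu)\Big(\frac1{64}+\frac\nu{128}\Big)+\nu\zeta\le\frac1{64},
\]
so $(\vy',z')\in\Xg$. Since $\|\nabla\Psi_H\|\le2C$ and $\|\vy'-\vy\|\le2\nu$, we obtain $\cG(\vy,z)\ge c_2\rho(\frac12-4C\nu)=c_2\rho/4>\epsilon_f$.

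Both alternatives contradict stationarity. Thus $\omega$ is the only heavy node, and it can be read from the output. Lemma~\ref{lem:search} with $\varphi(v,i)=\beta\,\mathbf 1\{i<|v|\}$ gives $N=\Omega(K/\epsilon_g^2)$.

\medskip\noindent For the \textbf{upper level}, take $g=0$, $W=\mathcal V$, and
\[
H(v)=2K-\operatorname{dist}(v,\omega)=K-|v|+2|v\wedge\omega|.
\]
Let $\tf=-c_2(\rho\Psi_0+A_\theta)$, where the sign $\theta_v$ has mean $\rho\alpha H(v)\in[0,\frac1{50}]$. Since $A_\theta$ is linear in $\theta$, the mean of $\tf$ is $-c_2\rho\Psi_H$. Every node other than $\omega$ has exactly one higher neighbor, so Lemma~\ref{lem:nostat} applies at every point. As $\Xg=\cZ$, both (A) and (B) imply $\cG>\epsilon_f$. A stationary point therefore determines $\omega$ again. Apply Lemma~\ref{lem:search} with $\varphi(v,i)=\rho\alpha(K-|v|+2i)$ and $\beta=\rho/(50K)$. By \eqref{eq:K} we have $\beta=\Theta(\epsilon_f)$, so $N=\Omega(K/\epsilon_f^2)$.

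\medskip\noindent Finally, suppose that $K=0$, so that $1+\rho/\epsilon_f=\cO(1)$. The classical two-point example suffices. Take $\cZ=[-1,1]$ and $\tilde h(x,\xi)=\xi x/2$, where the sign $\xi$ has mean $\pm4\epsilon_h$, and let the other objective be zero. A stationary point satisfies $2\epsilon_h(1\pm x)\le\epsilon_h$, so it reveals the sign of the mean. Lemma~\ref{lem:search}, for a tree of depth one and $\beta=8\epsilon_h$, gives $N=\Omega(\epsilon_h^{-2})$. \qed

\end{document}
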